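# Invariance Learning with Self-Censored Outcomes: Only Gaussian Noise Allows a Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning separates the causes of an outcome from spurious predictors by comparing environments. Jia and Bradic (2026) showed that it tolerates outcomes missing completely at random, for every sub-Gaussian noise law. We determine how far this guarantee extends when the chance of observing an outcome is an unknown function of that outcome.

Let $s$ be the least heterogeneity that a spurious variable creates. We construct a selector that excludes spurious variables under every sub-Gaussian noise law. If the noise is Gaussian and the causes have a smooth density, it also retains every cause from $\widetilde O(p/s)$ records per environment, where $p$ is the number of covariates. Under any other sub-Gaussian noise law, every selector with the exclusion guarantee needs $\exp\{\Omega(\log^2(1/s))\}$ records to retain the causes. This holds even if the outcomes happen to be missing completely at random and the imputation model is the true regression function. For bounded noise and Gaussian causes we find the exact constant in the exponent, which is set by the complex zeros of the moment generating function of the noise.

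## 1 Introduction

A predictor that must survive a distribution shift should rely on relationships that the shift leaves intact. Peters et al. (2016) turned this principle into a method of causal discovery. Fan et al. (2024) developed it into environment invariant linear least squares (EILLS), which recovers the invariant coefficients whenever each set containing a spurious variable has regression coefficients that vary across environments.

Jia and Bradic (2026) extended EILLS to data in which many outcomes are missing. They impute the missing values, correct the objective for imputation error, and prove variable selection and $\ell_2$ guarantees at polynomial sample sizes. The noise may have any sub-Gaussian law, but the outcomes must be missing completely at random (MCAR). They name missingness not at random as a direction for further work.

In this work, we study the basic mechanism of that kind, *self-censoring*, in which the probability of a response is an unknown function of the outcome. Self-censoring distorts regression coefficients, so it can cancel the variation that would expose a spurious variable. The covariates of the nonrespondents provide a check on this distortion. We show that the strength of the check depends on the noise law.

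Let $N^*(s)$ be the number of records per environment needed to retain the causes while excluding spurious variables of heterogeneity at least $s$ (Definition 1). Our main result is
$$
N^*(s)=s^{-1+o(1)}\ \text{ for Gaussian noise},\qquad N^*(s)\ge \exp\{c\log^2(1/s)\}\ \text{ for every other sub-Gaussian noise}.
$$
For bounded noise we prove
$$
\lim_{s\to0}\frac{\log N^*(s)}{\log^2(1/s)}=\frac1{8\rho^2v}.
$$
Here $v$ is the variance explained by the causes, and $\rho$ is the distance from the imaginary axis to the zeros of the noise's moment generating function. One procedure, which is not told the noise law, attains both upper bounds. The lower bound needs a departure from MCAR of size only $s^\alpha$, for any $\alpha<1/2$, and the exponent $1/2$ is sharp.

The closest earlier work uses covariates as instruments for nonresponse (Tang et al., 2003; D'Haultfœuille, 2010). Building on Severini and Tripathi (2012), Li et al. (2023) show that root-$N$ estimation of a mean functional requires a solution to a representer equation, and they construct estimators when one exists. We solve an equation of this type for the moments that define invariance, and obtain sharp rates when root-$N$ estimation fails. Our lower bound starts from the known fact that a complex zero of the moment generating function makes a location family incomplete (Mattner, 1993).

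Other efforts treat regression with Gaussian noise under unknown missingness or truncation (Ma et al., 2024; Verchand et al., 2026; Kouridakis et al., 2026). There the covariates are known to be exogenous, whereas here exogeneity is what must be decided. Zhang et al. (2016) and Qiao et al. (2024) study identification of causal directions under outcome-dependent selection and self-censoring. The lower bounds of Goddard et al. (2022) and Gu et al. (2025) for invariance learning concern fully observed data.

Section 2 describes the setting and Section 3 reviews the guarantees under MCAR. Section 4 constructs the procedure, Section 5 states the results, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Notation

For $S\subseteq[p]=\{1,\dots,p\}$, let $x_S$ be the subvector indexed by $S$. A *slab* is a set $\{x:u^\top x\in I\}$ with $u\in\mathbb R^p$ and $I$ an interval, possibly unbounded. For $w:\mathbb R\to\mathbb R$, let $\|w\|_{\rm BV}$ be $\sup|w|$ plus the total variation of $w$. We write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for empirical means and frequencies within an environment, and drop the superscript $(e)$ when the environment is fixed. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the constants in the conditions in force.

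### 2.2 Data Generating Process

Let $\mathcal E=\{1,\dots,|\mathcal E|\}$ contain at least two environments, with positive weights $\omega^{(e)}$ summing to one. We assume
$$
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \mathbb E[\varepsilon^{(e)}\mid x^{(e)}_{S^*}]=0,\qquad S^*=\operatorname{supp}(\beta^*).\tag{1}
$$
This includes structural equation models (SEMs) with a common graph, in which $y$ is a fixed linear function of its parents $x_{S^*}$ plus independent centered noise. The other structural equations may be nonlinear and may vary with $e$.

### 2.3 Missing Outcomes

A record is $(x,d,dy)$, where $d=1$ if the outcome is observed and $d=0$ otherwise. Self-censoring means that
$$
\mathbb P(d^{(e)}=1\mid x^{(e)},y^{(e)})=1/w_*^{(e)}(y^{(e)})\tag{2}
$$
for an unknown function $w_*^{(e)}\ge1$. MCAR with missing ratio $\tau$ is the case $w_*\equiv1/(1-\tau)$.

Let $\mu$ be the law of $(x,y)$, and let $\psi$ satisfy $\mathbb E\psi(y)=0$ and $(1+\psi)w_*\ge1$. To *tilt* the environment by $\psi$ is to replace $(\mu,w_*)$ by $\big((1+\psi(y))\mu,\,(1+\psi)w_*\big)$. Tilting leaves the measure $\mu/w_*$ of the complete records unchanged, and it multiplies the law of $x$ by $1+\mathbb E[\psi(y)\mid x]$. The law of one record therefore moves by
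$$
\tfrac12\,\mathbb E\big|\mathbb E[\psi(y)\mid x]\big|\tag{3}
$$
in total variation.

### 2.4 Imputation

Jia and Bradic give the analyst fixed functions $\widehat h^{(e)}$, with sub-Gaussian errors $\widehat h^{(e)}(x)-y$ whose means $\eta^{(e)}$ are the imputation biases. Our lower bound grants such functions with zero bias. Our procedure does not need them.

## 3 Preliminary: A Review of the Guarantees under MCAR

The following quantities are from Fan et al. (2024). The spurious variables form the set
$$G=\Big\{j:\sum_e\omega^{(e)}\mathbb E[x_j^{(e)}\varepsilon^{(e)}]\ne0\Big\}.$$
Let $\beta^{(e,S)}$ be the population least squares coefficient on $S$ in environment $e$, and let $\bar\beta^{(S)}=\sum_e\omega^{(e)}\beta^{(e,S)}$. Define
$$
\mathrm b_S=\Big\|\sum_e\omega^{(e)}\mathbb E[x_S^{(e)}\varepsilon^{(e)}]\Big\|_2^2,\qquad \bar{\mathrm d}_S=\sum_e\omega^{(e)}\|\beta^{(e,S)}-\bar\beta^{(S)}\|_2^2,
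$$
$$
\mathrm s_-=\min_{S\cap G\ne\emptyset}\bar{\mathrm d}_S,\qquad \gamma^*=\kappa_L^{-3}\max_{S\cap G\ne\emptyset}\mathrm b_S/\bar{\mathrm d}_S,
$$
where $\kappa_L$ bounds the covariance eigenvalues from below. If $G=\emptyset$, set $\mathrm s_-=\infty$ and $\gamma^*=0$. The EILLS penalty is
$$
\mathrm J(\beta)=\sum_e\omega^{(e)}\big\|\mathbb E[x^{(e)}_{\operatorname{supp}(\beta)}(y^{(e)}-\beta^\top x^{(e)})]\big\|_2^2 .
$$

Under MCAR, Theorem 2 of Jia and Bradic gives the selection property
$$
S^*\subseteq\widehat S\subseteq G^c\tag{4}
$$
at a sample size polynomial in $1/\mathrm s_-$, with the remaining parameters fixed. Their Theorem 3 gives an $\ell_2$ error whose leading term is of order $\gamma\sqrt{p/N}$, for a tuning parameter $\gamma\ge3\gamma^*\vee1$. Neither can hold uniformly under self-censoring.

**Example 1.** Take two environments with $y=x+\varepsilon$ and $w_*\equiv4$, where $x$ and $\varepsilon$ are independent and uniform on $[-1,1]$. Tilt the first by $\psi(y)=\frac12\cos(\pi y)\mathbf 1\{|y|\le2\}$. Then
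$$\mathbb E[\psi(y)\mid x]=0,\qquad \mathbb E[y\psi(y)\mid x]=-\sin(\pi x)/(2\pi).$$
The tilted model satisfies (1) with $\beta^*=0$. Its two regression slopes are $1-3/(2\pi^2)$ and $1$, so $x$ is now spurious and $\mathrm s_->0$. By (3), the data have the same law as before.

We therefore keep the exclusion half of (4) over the whole model class, and ask under which noise laws the inclusion half can also be kept.

## 4 Methodology

Suppose that each environment has $N$ records and that bounds $\|\beta^*\|_2\le B$ and $\|w_*^{(e)}\|_{\rm BV}\le L$ are known. For a failure probability $\delta\in(0,1)$, put
$$
\lambda=\frac{p\log N+\log(|\mathcal E|/\delta)}N,\qquad \mathbb B=\{\beta:\|\beta\|_2\le B\}.
$$

### 4.1 Calibrated Weights

Weighting the respondents by $w_*$ reproduces the covariate distribution of all units. This is the idea of calibration weighting (Kott and Chang, 2010). Let $\widehat{\mathcal W}^{(e)}$ be the set of $w$ with $\|w\|_{\rm BV}\le L$ such that, in environment $e$,
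$$
\big|\widehat{\mathbb E}[(d\,w(y)-1)\mathbf 1\{x\in H\}]\big|\le c_0L\Big(\sqrt{\lambda\,\widehat{\mathbb P}(x\in H)}+\lambda\Big)\quad\text{for every slab }H.\tag{5}
$$
Here $c_0$ is the universal constant of Lemma 1.

### 4.2 Calibrated Penalty

The set $\widehat{\mathcal W}^{(e)}$ may contain functions far from $w_*^{(e)}$. As in sensitivity analysis (Zhao et al., 2019), we take the worst case:
$$
\widehat{\mathrm J}(\beta)=\sum_e\omega^{(e)}\sup_{w\in\widehat{\mathcal W}^{(e)}}\big\|\widehat{\mathbb E}[d^{(e)}w(y^{(e)})\,x^{(e)}_{\operatorname{supp}(\beta)}(y^{(e)}-\beta^\top x^{(e)})]\big\|_2^2,
$$
with $\sup\emptyset=0$.

### 4.3 Selector and Estimator

Given a heterogeneity level $s\in(0,1]$, select
$$
\widehat S=\bigcup\big\{\operatorname{supp}(\beta):\ \beta\in\mathbb B,\ \widehat{\mathrm J}(\beta)\le\kappa_L^2s/4\big\}.
$$

Self-censoring also distorts the squared loss, so our estimator compares candidates through the covariates. Let $\widehat\Sigma=\sum_e\omega^{(e)}\widehat{\mathbb E}[x^{(e)}x^{(e)\top}]$ and $\Gamma(\beta)=2\{\gamma\widehat{\mathrm J}(\beta)\}^{1/2}$. Define
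$$
\widehat{\mathrm Q}(\beta)=\Gamma(\beta)+\sup_{\beta'\in\mathbb B}\Big\{\big\|[\widehat\Sigma(\beta-\beta')]_{\operatorname{supp}(\beta')}\big\|_2-\Gamma(\beta')\Big\}.
$$
Let $\widehat\beta\in\mathbb B$ be any point at which $\widehat{\mathrm Q}$ is within $\sqrt\lambda$ of its infimum over $\mathbb B$.

## 5 Theory

The first four conditions define the model class.

**Condition 1.** Each environment supplies $N$ i.i.d. records from a law satisfying (1), (2) and $\mathbb Ex^{(e)}=0$. Environments are independent.

**Condition 2.** We have $\|\beta^*\|_2\le B$, and the eigenvalues of $\Sigma^{(e)}=\mathbb E[x^{(e)}x^{(e)\top}]$ lie in $[\kappa_L,\kappa_U]$, where $0<\kappa_L\le1$.

**Condition 3.** We have $\mathbb E\exp\{(\varepsilon^{(e)})^2/\sigma_\varepsilon^2\}\le2$, and $\mathbb E\exp\{(a^\top x^{(e)})^2/\sigma_x^2\}\le2$ for all unit vectors $a$.

**Condition 4.** We have $\|w_*^{(e)}\|_{\rm BV}\le L$.

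Condition 4 covers every monotone or unimodal response probability that is at least $3/L$. Let $\mathcal P(s)$ be the class of models that satisfy Conditions 1–4 and have $\mathrm s_-\ge s$.

The next two conditions describe where we seek to retain the causes. Neither restricts the covariates outside $S^*$. Throughout, $f$ is a nondegenerate centered sub-Gaussian law and $v>0$.

**Condition 5** (Gaussian noise). We have $\beta^*\ne0$. In each environment, $\varepsilon\sim\mathcal N(0,\sigma_e^2)$ with $\sigma_e>0$, independently of $x_{S^*}$. The vector $x_{S^*}$ has a positive $C^1$ density $q$ with $\mathbb E|\partial_u\log q(x_{S^*})|^4\le\kappa_q$ in the direction $u=\beta^*_{S^*}/\|\beta^*\|_2$.

**Condition 6** (noise law $f$). In each environment, $\varepsilon\sim f$ is independent of $x_{S^*}$, the vector $x_{S^*}$ is Gaussian, and $\operatorname{Var}(\beta^{*\top}x)\ge v$.

The moment generating function $M(\zeta)=\int\exp(\zeta z)f(\mathrm dz)$ is entire. Define
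$$
\rho_f=\inf\{|\operatorname{Re}\zeta|:M(\zeta)=0\},\qquad \sigma_f^2=\limsup_{z\in\mathbb R,\ |z|\to\infty}2z^{-2}\log M(z).
$$
By Hadamard's theorem (Fact 3 below), $\rho_f=\infty$ exactly when $f$ is Gaussian. Bounded laws have $\sigma_f=0$.

### 5.1 High Probability Bounds for the Calibrated Penalty

In Sections 5.1 and 5.2 we assume $N\ge3$ and $\lambda\le1$.

**Lemma 1.** *Under Conditions 1–4 there is an event $\mathcal A$, of probability at least $1-\delta$, on which the following hold in every environment, for all $\|w\|_{\rm BV}\le L$, all slabs $H$ and all $\beta\in\mathbb B$:*
$$
\big|(\widehat{\mathbb E}-\mathbb E)[(d\,w(y)-1)\mathbf 1\{x\in H\}]\big|\le c_0L\Big(\sqrt{\lambda\widehat{\mathbb P}(x\in H)}+\lambda\Big)\le C\Big(\sqrt{\lambda\mathbb P(x\in H)}+\lambda\Big),\tag{6}
$$
$$
\big\|(\widehat{\mathbb E}-\mathbb E)[d\,w(y)\,x(y-\beta^\top x)]\big\|_2+\big\|(\widehat{\mathbb E}-\mathbb E)[xx^\top]\big\|_2\le C\sqrt\lambda.\tag{7}
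$$
*Consequently, $\mathrm J(\beta)^{1/2}\le\widehat{\mathrm J}(\beta)^{1/2}+C\sqrt\lambda$ for all $\beta\in\mathbb B$.*

Thus the calibrated penalty detects a failure of invariance under any noise law. The noise law matters for its size at the true parameter.

**Lemma 2.** *Under Conditions 1–5, on $\mathcal A$,*
$$\widehat{\mathrm J}(\beta^*)\le C\lambda\log N/\|\beta^*\|_2^2.$$

**Lemma 3.** *Assume Conditions 1–4 and 6, and let $0<r<\rho_f<\infty$. On $\mathcal A$, with $C$ depending also on $f$ and $r$,*
$$\widehat{\mathrm J}(\beta^*)\le C\exp\big\{-r\sqrt{8v\log(1/\lambda)}\big\}.$$

### 5.2 Non-asymptotic Variable Selection and $\ell_2$ Error

**Theorem 1.** *Let the model belong to $\mathcal P(s)$ and let $\gamma\ge\gamma^*\vee1$. With probability at least $1-\delta$:*

*(a) If $\lambda\le cs$, then $\widehat S\subseteq G^c$. In any case, $\|\widehat\beta-\beta^*\|_2^2\le C\gamma\{\widehat{\mathrm J}(\beta^*)+\lambda\}$.*

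*(b) Under Condition 5, property (4) holds if $\lambda\log N\le cs\|\beta^*\|_2^2$. In any case under this condition,*
$$\|\widehat\beta-\beta^*\|_2\le C\sqrt{\gamma\lambda\log N}\,/\,\|\beta^*\|_2 .$$

*(c) In the setting of Lemma 3, property (4) holds if $\lambda\le cs$ and $\log(1/\lambda)\ge\log^2(C/s)/(8r^2v)$.*

For Gaussian noise and $\|\beta^*\|_2\asymp1$, part (b) gives the rate $\sqrt{p/N}$ up to a factor $\log N$, although the missingness mechanism is unknown, nonparametric and different in each environment.

### 5.3 Lower Bound

From here on, $p$, $\mathcal E$, $\omega$, $f$, $v$ and $\tau$ are fixed, and constants may depend on them. We take $\kappa_L^{-1},\kappa_U,\sigma_x,\sigma_\varepsilon,B,L$ to exceed a threshold that depends only on $f$, $v$ and $\tau$.

**Theorem 2.** *Let $f$ be non-Gaussian, $\tau\in(0,1)$, $\alpha\in[0,1/2)$ and*
$$0<c_1<\frac{(1-2\alpha)^2}{8\rho_f^2(v+\sigma_f^2)},$$
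*where $1/0=\infty$. For all small $s$ there are SEMs $P_0,P_1\in\mathcal P(s)$ with the following properties.*

1. *Under $P_0$, Condition 6 holds, $x_1$ is a parent of $y$, and outcomes are MCAR with missing ratio $\tau$.*
2. *Under $P_1$, we have $\beta^*=0$, $1\in G$ and $\gamma^*\le C/s$. Each $w_*^{(e)}$ is smooth, with $\|(1-\tau)w_*^{(e)}-1\|_{\rm BV}\le s^\alpha$.*
3. *The regression function of $P_0$, used as an imputation model, has zero bias and sub-Gaussian error in every environment of both models.*
4. *Complete records have the same law under both models. The laws of the whole data set are within $N\exp\{-c_1\log^2(1/s)\}$ in total variation.*

*If $p\ge2$ and the parents under $P_0$ are not required to be Gaussian, one can also arrange that, within each model, neither the noise law nor $w_*^{(e)}$ depends on $e$.*

The two values of $\beta^*$ are a constant distance apart. So Theorem 2 also rules out any $\ell_2$ bound of the form $(1+\gamma^*)^{C}N^{-c}$ that covers both models.

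### 5.4 The Sample Complexity

**Definition 1.** Let $N^*(s)=N^*(s;f,v)$ be the least $N$ for which some selector $\widehat S$ satisfies both of the following:

- $\mathbb P(\widehat S\subseteq G^c)\ge0.9$ for every model in $\mathcal P(s)$;
- $\mathbb P(S^*\subseteq\widehat S)\ge0.9$ for every model in $\mathcal P(s)$ that satisfies Condition 6.

**Theorem 3.** *If $f$ is Gaussian, then $cs^{-1}\le N^*(s)\le Cs^{-1}\log^2(1/s)$ for small $s$. Otherwise*
$$
0<\frac1{8\rho_f^2(v+\sigma_f^2)}\le\liminf_{s\to0}\frac{\log N^*(s)}{\log^2(1/s)}\le\limsup_{s\to0}\frac{\log N^*(s)}{\log^2(1/s)}\le\frac1{8\rho_f^2v}.
$$
*In particular, $N^*(s)$ is bounded by a polynomial in $1/s$ if and only if $f$ is Gaussian. If $f$ is bounded, the limit exists and equals $1/(8\rho_f^2v)$.*

For example, let $f$ be the exponential law of rate $\nu$, truncated to $[0,1]$ and centered. The zeros of $M$ are $\nu+2\pi\mathrm ik$ for nonzero integers $k$, so $\log N^*(s)\sim\log^2(1/s)/(8\nu^2v)$. For uniform noise, $\rho_f=0$ and the limit is infinite.

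**Remark 1** (the exponent $1/2$ is sharp). Suppose that $\sup|(1-\tau)w_*^{(e)}-1|\le c_2\sqrt s$ for a known $\tau$. Replace each $\widehat{\mathcal W}^{(e)}$ by the single weight $1/(1-\tau)$. Then (7) gives $|\widehat{\mathrm J}^{1/2}-\mathrm J^{1/2}|\le C(c_2\sqrt s+\sqrt\lambda)$ on $\mathbb B$. For small $c_2$, the proof of Theorem 1 then yields (4) as soon as $\lambda\le cs$, under every noise law.

**Remark 2** (monotonicity does not help). The proof of Theorem 2 tilts $P_0$ by a function $\psi$. Let $V(y)$ be the total variation of $\log(1+\psi)$ on $(-\infty,y]$. Give $P_0$ the weight $w_*=\exp(V)/(1-\tau)$ in place of a constant. Both $w_*$ and $(1+\psi)w_*$ are then nondecreasing, and (3) is unchanged. So the lower bound persists among monotone mechanisms.

## 6 Conclusion

Under MCAR, invariance learning has polynomial sample complexity for every sub-Gaussian noise law. Under self-censoring, a procedure that reliably excludes spurious variables retains the causes at a polynomial sample size only if the noise is Gaussian. For bounded noise, the cost is determined by the zeros of the moment generating function nearest the imaginary axis.

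Some questions remain. The two constants in Theorem 3 differ when $\sigma_f>0$ and $\rho_f>0$, and we do not determine the growth of $N^*$ when $\rho_f=0$. Definition 1 demands exclusion under all noise laws, as the MCAR guarantee does, so it does not cover an analyst who knows the noise law of every competing model. Finally, like EILLS, our procedure searches over all supports, and we make no claim of computational efficiency.

# Supplementary Materials

## A Preliminaries

**Fact 1** (Vapnik–Chervonenkis; Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets picks out at most $m$ subsets of any $2N$ points, and let $\ell=\log(8m/\delta)/N$. With probability at least $1-\delta$, every $A$ in the class satisfies $|\widehat{\mathbb P}A-\mathbb PA|\le2\sqrt{\ell\max(\widehat{\mathbb P}A,\mathbb PA)}$. Hence
$$|\widehat{\mathbb P}A-\mathbb PA|\le2\sqrt{\ell\min(\widehat{\mathbb P}A,\mathbb PA)}+4\ell.$$

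**Fact 2** (Bernstein; Vershynin, 2018, Sections 2.7–2.8). If $|Z|$ is at most a product of two variables with bounded sub-Gaussian norms, then for each $k>0$ we have $|(\widehat{\mathbb E}-\mathbb E)Z|\le C(\sqrt{k/N}+k/N)$ with probability at least $1-2\exp(-k)$.

**Fact 3** (Hadamard; Stein and Shakarchi, 2003, Chapter 5). Let $M$ be entire, with $M(0)=1$ and $|M(\zeta)|\le C\exp(C|\zeta|^2)$. Its zeros $\zeta_k$, listed with multiplicity, satisfy $\sum_k|\zeta_k|^{-3}<\infty$, and
$$
M(\zeta)=\exp\{Q(\zeta)\}\prod_k\Big(1-\frac\zeta{\zeta_k}\Big)\exp\Big(\frac\zeta{\zeta_k}+\frac{\zeta^2}{2\zeta_k^2}\Big)
$$
for a polynomial $Q$ of degree at most two. In particular, a sub-Gaussian law whose moment generating function has no zeros is Gaussian.

## B Technical Lemmas

Let $\bar\Sigma=\sum_e\omega^{(e)}\Sigma^{(e)}$. The next lemma follows the population argument of Fan et al. (2024).

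**Lemma 4.** *Let $\mathrm s_->0$, $\gamma\ge\gamma^*\vee1$ and $S=\operatorname{supp}(\beta)$. Then*
$$\mathrm J(\beta)\ge\kappa_L^2\bar{\mathrm d}_S,\qquad \|[\bar\Sigma(\beta-\beta^*)]_S\|_2\le2\sqrt{\gamma\mathrm J(\beta)}.$$

*Proof.* In environment $e$ we have $\mathbb E[x_S(y-\beta^\top x)]=\Sigma^{(e)}_{S,S}(\beta^{(e,S)}-\beta)_S$. Therefore
$$\mathrm J(\beta)\ge\kappa_L^2\sum_e\omega^{(e)}\|\beta^{(e,S)}-\beta\|_2^2\ge\kappa_L^2\bar{\mathrm d}_S.$$
Next,
$$
[\bar\Sigma(\beta-\beta^*)]_S=\sum_e\omega^{(e)}\mathbb E[x^{(e)}_S\varepsilon^{(e)}]-\sum_e\omega^{(e)}\mathbb E[x^{(e)}_S(y^{(e)}-\beta^\top x^{(e)})]
$$
has norm at most $\sqrt{\mathrm b_S}+\sqrt{\mathrm J(\beta)}$. If $S\cap G=\emptyset$, then $\mathrm b_S=0$. Otherwise $\mathrm b_S\le\kappa_L^3\gamma^*\bar{\mathrm d}_S\le\gamma\mathrm J(\beta)$. ∎

**Lemma 5** (nearly invisible tilts). *Let $y=t+\varepsilon$, where $t\sim\mathcal N(0,v)$ and $\varepsilon\sim f$ are independent. Let $M(\zeta)=0$ and $r>|\operatorname{Re}\zeta|$, and let $g_1,\dots,g_k$ have polynomial growth. Put $K_0(z)=\operatorname{Im}\exp(\zeta z-v\zeta^2/2)$. There are functions $\psi_a\in C_c^\infty(\mathbb R)$ such that, as $a\downarrow0$:*

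*(i) $\mathbb E[y\psi_a(y)]=0$ and $\mathbb E[g_i(t)\psi_a(y)]=0$ for all $i$;*

*(ii) $\|\psi_a\|_{\rm BV}\le a^{1-|\operatorname{Re}\zeta|/r-o(1)}$;*

*(iii) $\mathbb E\big|\mathbb E[\psi_a(y)\mid t]\big|\le\exp\big\{-(1-o(1))\log^2(1/a)/(2r^2(v+\sigma_f^2))\big\}$;*

*(iv) $a^{-1}\mathbb E[g(t)\,y\,\psi_a(y)]\to\mathbb E[g(t)K_0(t)]$ for every $g$ of polynomial growth.*

*Moreover, $\mathbb E[tK_0(t)]\ne0$ and $K_0$ is not affine.*

*Proof. Step 1: an exactly invisible, possibly unbounded tilt.* Let $m$ be the multiplicity of $\zeta$, and set
$$\psi_0(y)=\operatorname{Im}\frac{y^{m-1}\exp(\zeta y-v\zeta^2/2)}{M^{(m)}(\zeta)}.$$
The quantity $\mathbb E[y^j\exp(\zeta y)\mid t]=\partial_\zeta^j\{\exp(\zeta t)M(\zeta)\}$ vanishes for $j<m$. It equals $\exp(\zeta t)M^{(m)}(\zeta)$ for $j=m$. Hence
$$
\mathbb E[\psi_0(y)\mid t]=0,\qquad \mathbb E[y\psi_0(y)\mid t]=K_0(t).\tag{8}
$$
Gaussian integration gives $\mathbb EK_0(t)=\operatorname{Im}1=0$ and $\mathbb E[tK_0(t)]=v\operatorname{Im}\zeta$. Since $M>0$ on $\mathbb R$, we have $\operatorname{Im}\zeta\ne0$. Thus $\mathbb E[tK_0(t)]\ne0$, and $K_0$ changes sign infinitely often.

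Define the linear map
$$\Lambda\phi=\big(\mathbb E[y\phi(y)],\ \mathbb E[g_1(t)\phi(y)],\dots,\mathbb E[g_k(t)\phi(y)]\big).$$
We have shown that $\Lambda\psi_0=0$.

*Step 2: truncation.* Let $R=\log(1/a)/r$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has $|\chi'|\le2$. Chernoff's bound gives
$$\mathbb P(|y|>R)\le\exp\{-(1-o(1))R^2/(2(v+\sigma_f^2))\}.$$
The variable $Z=|\psi_0(y)|(1+|y|+\sum_i|g_i(t)|)$ has moments of all orders. By Hölder's inequality, $\epsilon_R=\mathbb E[Z\mathbf 1\{|y|>R\}]$ obeys a bound of the same form. Also $\|\Lambda(\chi\psi_0)\|_2=\|\Lambda((1-\chi)\psi_0)\|_2\le\epsilon_R$.

*Step 3: restoring the constraints.* Fix a linear right inverse $\Lambda^+$ of the map $\Lambda:C_c^\infty\to\Lambda(C_c^\infty)$. Its domain is finite dimensional, so $\|\Lambda^+z\|_{\rm BV}\le C\|z\|_2$. Set
$$\psi_a=a\{\chi\psi_0-\Lambda^+\Lambda(\chi\psi_0)\}.$$
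Then $\Lambda\psi_a=0$, which is (i). The bound $\|\psi_a\|_{\rm BV}\le Ca(R+1)^m\exp(|\operatorname{Re}\zeta|R)$ gives (ii). By (8), the left side of (iii) is at most $\mathbb E|\psi_a(y)-a\psi_0(y)|\le Ca\epsilon_R$, which gives (iii). Finally, $\psi_a(y)/a\to\psi_0(y)$ in $L^2$, and (8) gives (iv). ∎

## C Proofs of the Main Results

### C.1 Proof of Lemma 1

Write $w=w(-\infty)+w_+-w_-$, with $w_\pm$ nondecreasing and valued in $[0,L]$. We have $w_\pm(y)=\int_0^L\mathbf 1\{w_\pm(y)>z\}\,\mathrm dz$. So $w$ is a signed mixture, of total mass at most $3L$, of indicators of upper half-lines, counting $\mathbb R$ and $\emptyset$ as such. It suffices to treat these indicators.

*Step 1: proof of (6).* The sets $\{x\in H\}$ and $\{x\in H,\,d=1,\,y\in I\}$, with $I$ a half-line, pick out at most $N^{Cp}$ subsets of $2N$ points. Apply Fact 1 in each environment, with failure probability $\delta/(2|\mathcal E|)$. Each deviation is then at most a universal multiple of $\{\lambda\widehat{\mathbb P}(x\in H)\}^{1/2}+\lambda$. Also $\widehat{\mathbb P}(x\in H)\le2\mathbb P(x\in H)+C\lambda$. Since $L\ge1$, (6) follows.

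*Step 2: proof of (7).* Let $a$ and $b$ range over $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^{p+1}$, giving at most $9^{2p+1}$ pairs. Let $Z$ be the positive or negative part of $d\,(a^\top x)\,b^\top(x,y)$.

The measure $I\mapsto\mathbb E[Z\mathbf 1\{y\in I\}]$ has mass at most $C$. Its quantiles provide at most $2N+2$ open or closed half-lines such that every upper half-line lies between two of them whose measures differ by at most $C/N$. Apply Fact 2 with $k=CN\lambda$ to each of these, and take a union bound over half-lines, nets and environments. Since $Z\ge0$, monotonicity extends the bound $C\sqrt\lambda$ to all upper half-lines.

Thus $(\widehat{\mathbb E}-\mathbb E)[d\,w(y)\,x\,(x^\top,y)]$ has operator norm at most $C\sqrt\lambda$. The same net argument bounds $(\widehat{\mathbb E}-\mathbb E)[xx^\top]$. For a large enough constant in $k$, the failure probability of this step is at most $\delta/2$.

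*Step 3: conclusion.* By (2), $\mathbb E[d\,w_*(y)\mid x,y]=1$. So (6) gives $w_*^{(e)}\in\widehat{\mathcal W}^{(e)}$. Use $w=w_*^{(e)}$ in (7) and apply the triangle inequality. ∎

### C.2 A Reduction for Lemmas 2 and 3

Work on $\mathcal A$. Fix an environment and $w\in\widehat{\mathcal W}^{(e)}$. Put $t=\beta^{*\top}x$ and
$$
\psi=w/w_*-1,\qquad F(z)=\mathbb E\,\psi(z+\varepsilon),\qquad K(z)=\mathbb E[\varepsilon\,\psi(z+\varepsilon)].
$$
Both $|\psi|$ and $|F|$ are at most $L+1$. We have $\mathbb E[d\,w(y)-1\mid x,y]=\psi(y)$, and $\varepsilon$ is centered and independent of $x_{S^*}$. So (5)–(7) give
$$
\big|\mathbb E[F(t)\mathbf 1\{t\in I\}]\big|\le C\big(\sqrt{\lambda\,\mathbb P(t\in I)}+\lambda\big)\quad\text{for all intervals }I,\tag{9}
$$
$$
\big\|\widehat{\mathbb E}[d\,w(y)\,x_{S^*}\varepsilon]\big\|_2\le\big\|\mathbb E[x_{S^*}K(t)]\big\|_2+C\sqrt\lambda.\tag{10}
$$
It remains to bound the right side of (10) using (9), uniformly in $w$.

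### C.3 Proof of Lemma 2

Write $b=\|\beta^*\|_2$ and $\sigma=\sigma_e\le\sigma_\varepsilon$.

*Step 1: $F$ is nearly a polynomial.* Let $T=\sigma_xb\sqrt{\log(2N)}$, so that $\mathbb P(|t|>T)\le1/N$. With $\mathrm{He}_k$ the Hermite polynomials,
$$F^{(k)}(z)=\sigma^{-k}\mathbb E[\psi(z+\varepsilon)\mathrm{He}_k(\varepsilon/\sigma)],\qquad\text{so}\qquad |F^{(k)}|\le(L+1)\sigma^{-k}\sqrt{k!}.$$
Let $D=\lceil21T^2/\sigma^2+\log N\rceil$, and let $\Pi$ be the Taylor polynomial of $F$ at $0$ of degree $D-1$. Since $D!\ge D^D\exp(-D)$, on $[-T,T]$ we have
$$|F-\Pi|\le(L+1)(T/\sigma)^D/\sqrt{D!}\le(L+1)\exp(-D)\le(L+1)/N.$$

*Step 2: $F$ is small.* Let $4(L+1)/N\le\theta\le L+1$. Within $[-T,T]$,
$$\{F>\theta\}\subseteq\{\Pi>3\theta/4\}\subseteq\{F>\theta/2\}.$$
The middle set is a union of at most $D$ intervals. On each such interval $I$, (9) gives $\theta\,\mathbb P(t\in I)/2\le C(\sqrt{\lambda\mathbb P(t\in I)}+\lambda)$, so $\mathbb P(t\in I)\le C\lambda/\theta^2$. The same holds for $-F$. Since $1/N\le\lambda$,
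$$\mathbb P(|F(t)|>\theta)\le CD\lambda/\theta^2.$$
This bound is trivial for the remaining $\theta>0$. Integrating it gives $\|F(t)\|_{L^{3/2}}\le C\sqrt{D\lambda}$.

*Step 3: integration by parts.* Gaussian noise satisfies Stein's identity $K=\sigma^2F'$. For a unit vector $a$, the function $(a^\top x_{S^*})F(t)q(x_{S^*})$ and its derivative in direction $u$ are integrable. That derivative therefore integrates to zero, which gives
$$
b\,\mathbb E[(a^\top x_{S^*})F'(t)]=-\mathbb E\big[F(t)\{a^\top u+(a^\top x_{S^*})\,\partial_u\log q(x_{S^*})\}\big].
$$
Hölder's inequality with exponents $3/2$, $12$ and $4$ bounds the right side by $C\sqrt{D\lambda}$. Since $D\le C(1+b^2/\sigma^2)\log N$ and $b\le B$,
$$
\|\mathbb E[x_{S^*}K(t)]\|_2\le C(\sigma^2/b+\sigma)\sqrt{\lambda\log N}\le C\sqrt{\lambda\log N}/b.
$$
Insert this in (10), square, and average over environments. ∎

### C.4 Proof of Lemma 3

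Let $v_e=\operatorname{Var}(t)\in[v,\kappa_UB^2]$, let $\varphi$ be the $\mathcal N(0,v_e)$ density, and put $A(z)=z\varphi(z)/v_e$. Since $x_{S^*}$ is Gaussian,
$$\mathbb E[x_{S^*}K(t)]=\Sigma_{S^*,S^*}\beta^*_{S^*}\int AK.$$
So it suffices to bound $\int AK$. Fix $r'\in(r,\rho_f)$.

*Step 1: solving the representer equation.* Fact 3 gives
$$\frac{M'(\zeta)}{M(\zeta)}=Q'(\zeta)+\sum_k\frac{\zeta^2}{\zeta_k^2(\zeta-\zeta_k)}.$$
On the strip $|\operatorname{Re}\zeta|\le r'$ we have $|\zeta_k|/|\zeta-\zeta_k|\le1+|\zeta|/(\rho_f-r')$. Hence $|M'/M|\le C(1+|\zeta|)^3$ there. The function
$$\widetilde U(\zeta)=\zeta\exp(v_e\zeta^2/2)M'(\zeta)/M(\zeta)$$
is therefore holomorphic on the strip, with Gaussian decay in $\operatorname{Im}\zeta$. Define
$$U(z)=\frac1{2\pi}\int\exp(-\mathrm i\xi z)\widetilde U(\mathrm i\xi)\,\mathrm d\xi.$$
Moving the contour to $\operatorname{Re}\zeta=r'\operatorname{sign}(z)$ gives
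$$
|U(z)|+|U'(z)|\le C\exp(-r'|z|).\tag{11}
$$

We have $\int\exp(\zeta z)A(z)\,\mathrm dz=\zeta\exp(v_e\zeta^2/2)$. So the integrable functions $y\mapsto\mathbb E\,U(y-\varepsilon)$ and $y\mapsto\mathbb E[\varepsilon A(y-\varepsilon)]$ have the same Fourier transform. Integrating both against $\psi$ gives
$$\int AK=\int UF.$$

*Step 2: truncation.* Define $\theta\in(0,1)$ by $r'\sqrt{1-\theta}=r$, and let $T=\sqrt{2v_e(1-\theta)\log(1/\lambda)}$. Put $\Phi(z)=\int_z^\infty F\varphi$.

For $0\le z\le T$ we have $\mathbb P(t>z)\le C\varphi(z)$ and $\lambda\le C\lambda^\theta\varphi(z)$. So (9) gives $|\Phi(z)|\le C\lambda^{\theta/2}\varphi(z)$. Integration by parts and (11) yield
$$
\Big|\int_0^TUF\Big|=\Big|-\Big[\frac{U\Phi}\varphi\Big]_0^T+\int_0^T\Big(U'(z)+\frac{zU(z)}{v_e}\Big)\frac{\Phi(z)}{\varphi(z)}\,\mathrm dz\Big|\le C\lambda^{\theta/2}.
$$
By (11) again,
$$\Big|\int_T^\infty UF\Big|\le C\exp(-r'T)\le C\exp\{-r\sqrt{2v\log(1/\lambda)}\}.$$
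The negative half-line is treated in the same way. Up to a constant, the last bound dominates both $\lambda^{\theta/2}$ and $\sqrt\lambda$. Insert it in (10), square, and average over environments. ∎

### C.5 Proof of Theorem 1

Work on $\mathcal A$.

*Step 1: selection.* Let $\beta\in\mathbb B$ have $\widehat{\mathrm J}(\beta)\le\kappa_L^2s/4$. If $\lambda\le cs$, Lemma 1 gives $\mathrm J(\beta)<\kappa_L^2s$. By Lemma 4, $\bar{\mathrm d}_{\operatorname{supp}(\beta)}<s\le\mathrm s_-$, so $\operatorname{supp}(\beta)\cap G=\emptyset$. Hence $\widehat S\subseteq G^c$. By definition, $S^*\subseteq\widehat S$ whenever $\widehat{\mathrm J}(\beta^*)\le\kappa_L^2s/4$.

*Step 2: estimation.* Lemmas 1 and 4 give, for all $\beta\in\mathbb B$,
$$
\|[\widehat\Sigma(\beta-\beta^*)]_{\operatorname{supp}(\beta)}\|_2\le\Gamma(\beta)+C\sqrt{\gamma\lambda}.\tag{12}
$$
Hence $\widehat{\mathrm Q}(\beta^*)\le\Gamma(\beta^*)+C\sqrt{\gamma\lambda}$.

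Put $\Delta=\widehat\beta-\beta^*$ and $S=\operatorname{supp}(\widehat\beta)$. Choose $\beta'=\beta^*$ in $\widehat{\mathrm Q}(\widehat\beta)$ and apply (12) to $\widehat\beta$:
$$
\widehat{\mathrm Q}(\widehat\beta)\ge\|[\widehat\Sigma\Delta]_S\|_2+\|[\widehat\Sigma\Delta]_{S^*}\|_2-\Gamma(\beta^*)-C\sqrt{\gamma\lambda}.
$$
Since $\Delta$ is supported on $S\cup S^*$, the two norms sum to at least $\kappa_L\|\Delta\|_2-C\sqrt\lambda$. Using $\widehat{\mathrm Q}(\widehat\beta)\le\widehat{\mathrm Q}(\beta^*)+\sqrt\lambda$, we get
$$\kappa_L\|\Delta\|_2\le2\Gamma(\beta^*)+C\sqrt{\gamma\lambda}.$$

This proves (a). Parts (b) and (c) follow by inserting Lemmas 2 and 3 into the two steps. ∎

### C.6 Proof of Theorem 2

Choose a zero $\zeta$ of $M$ and $r>|\operatorname{Re}\zeta|/(1-2\alpha)$ such that $c_1<1/\{8r^2(v+\sigma_f^2)\}$.

*Step 1: the two models.* Under $P_0$, every environment has
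$$x\sim\mathcal N(0,I_p),\qquad t=\sqrt v\,x_1,\qquad y=t+\varepsilon,\qquad w_*\equiv1/(1-\tau),$$
with $\varepsilon\sim f$ independent of $x$. Then $S^*=\{1\}$ and $G=\emptyset$. So $P_0\in\mathcal P(s)$, and property 1 holds.

Apply Lemma 5 with the functions $1,z,z^2$. Obtain $P_1$ by tilting environment 1 by $\psi_a$, which is allowed for small $a$ by (i) and (ii). By (i), under $P_1$ we still have $\mathbb Ex=0$, $\mathbb E[xx^\top]=I_p$ and $\mathbb Ey=0$. Thus (1) holds with $\beta^*=0$ and noise $y$.

The model $P_1$ is an SEM: draw $y$ first, then draw $x_1$ from its conditional quantile function given $y$. The density ratio is at most two, so Condition 3 holds. Condition 4 holds by (ii).

*Step 2: heterogeneity.* Under $P_1$, the covariance of $x_1$ and $y$ is $\sqrt v$ outside environment 1. In environment 1 it is
$$\sqrt v+\mathbb E_{P_0}[t\,y\,\psi_a(y)]/\sqrt v.$$
The other covariates are uncorrelated with $y$. By (iv), $G=\{1\}$ and $\bar{\mathrm d}_S\asymp a^2$ for all $S\ni1$.

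Take $a=C_2\sqrt s$ with $C_2$ large. Then $\mathrm s_-\ge s$ and $\gamma^*\le C/s$. By (ii) and the choice of $r$, $\|\psi_a\|_{\rm BV}=o(s^\alpha)$. This proves property 2.

*Step 3: imputation and total variation.* The regression function of $P_0$ is $t$. The error $t-y$ is sub-Gaussian and centered under both models, which is property 3. By (3) and (iii), the laws of one record are within
$$\exp\Big\{-(1-o(1))\frac{\log^2(1/s)}{8r^2(v+\sigma_f^2)}\Big\}$$
in total variation. Summing over at most $N|\mathcal E|$ records gives property 4.

*Step 4: a common noise law and mechanism.* The functions $1,z,K_0(z)$ are linearly independent. So there is a $g$ with $|g|\le1$ such that
$$\mathbb Eg(t)=\mathbb E[tg(t)]=0,\qquad \mathbb E[g(t)K_0(t)]\ne0.$$
Let $t\sim\mathcal N(0,v)$, $\xi\sim\mathcal N(0,1)$ and $\varepsilon\sim f$ be independent. Let $\iota_1=1$, and $\iota_e=-1$ for $e\ne1$. Redefine $P_0$, keeping $w_*\equiv1/(1-\tau)$, by
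$$
x_1=\tfrac12\{t+\iota_eg(t)+\xi\},\qquad x_2=\tfrac12\{t-\iota_eg(t)-\xi\},\qquad y=x_1+x_2+\varepsilon.
$$
The remaining covariates are independent standard normals. The covariance of $x$ does not depend on $e$. The block for $(x_1,x_2)$ has eigenvalues $v/2$ and $\{1+\mathbb Eg^2(t)\}/2$.

Apply Lemma 5 with the functions $1,z,z^2,g,zg,g^2$, and tilt *every* environment by the same $\psi_a$. By (i), the means and the covariance of $x$ are unchanged, and $\mathbb Ey=0$. As in Step 1, the result is an SEM with $\beta^*=0$. Its law of $y$ and its $w_*$ are common to all environments.

For $j=1,2$, the tilted value of $\mathbb E[x_jy]$ tends to $v/2$ as $a\to0$, so $G=\{1,2\}$. By (iv), this value differs between environment 1 and the others by $|\mathbb E_{P_0}[g(t)\,y\,\psi_a(y)]|\asymp a$. Since the covariance of $x$ is common, $\bar{\mathrm d}_S\asymp a^2$ whenever $S$ meets $G$. Finally, $\mathbb E_{P_0}[\psi_a(y)\mid x]=\mathbb E_{P_0}[\psi_a(y)\mid t]$. The choice of $a$ and Step 3 therefore apply unchanged. ∎

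### C.7 Proof of Theorem 3

*Step 1: upper bounds.* Apply Theorem 1 with $\delta=0.1$, so that $\lambda\asymp\log N/N$.

If $f$ is Gaussian, Condition 6 implies Condition 5, with $\kappa_q=3\kappa_L^{-2}$ and $\|\beta^*\|_2^2\ge v/\kappa_U$. Parts (a) and (b) then show that $N=\lceil Cs^{-1}\log^2(1/s)\rceil$ suffices.

If $0<\rho_f<\infty$, parts (a) and (c) bound the limit superior by $1/(8r^2v)$ for every $r<\rho_f$. If $\rho_f=0$, there is nothing to prove.

*Step 2: lower bounds.* Suppose that $P_0,P_1\in\mathcal P(s)$, that $P_0$ satisfies Condition 6 with $1\in S^*$, and that $P_1$ has $1\in G$. A selector as in Definition 1 has $P_0(1\in\widehat S)\ge0.9$ and $P_1(1\in\widehat S)\le0.1$. The two laws of the data are then at least $0.8$ apart in total variation.

For non-Gaussian $f$, Theorem 2 with $\alpha=0$ and $\tau=1/2$ gives $N\ge0.8\exp\{c_1\log^2(1/s)\}$ for small $s$. This holds for every $c_1<1/\{8\rho_f^2(v+\sigma_f^2)\}$.

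For $f=\mathcal N(0,\sigma^2)$, take $P_0$ from Step 1 of Section C.6. Obtain $P_1$ by changing the slope in environment 1 to $\sqrt v+C_2\sqrt s$, and regard it as an SEM $y\to x_1$ with $\beta^*=0$. For large $C_2$, it lies in $\mathcal P(s)$ and has $G=\{1\}$. The Kullback–Leibler divergence between the two laws of the data is at most $NC_2^2s/(2\sigma^2)$. Pinsker's inequality gives $N\ge c/s$. ∎
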